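# THE EXACT RANGE OF BROYDEN UPDATES IN THE PROJECTION BFGS METHOD FOR MONOTONE EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhou and Li proved that a BFGS method combined with hyperplane projection solves every solvable Lipschitz monotone equation. We determine how far their theorem extends into the convex Broyden class, where $\phi_k=0$ gives BFGS and $\phi_k=1$ gives DFP. For nondecreasing parameters $\phi_k\in[0,1]$ and any dimension $n\ge2$, the theorem remains true if and only if $\sum_k(1-\phi_k)^4=\infty$. Necessity is shown by a linear system in two variables, on which the iterates from every nonsolution point near the solution accumulate on a circle. In particular, every fixed member of the convex class except DFP is globally convergent. If the equation is also paramonotone, for instance strictly monotone or the gradient of a convex function, we prove convergence for arbitrary $\phi_k\in[0,1]$, including DFP.

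## 1. Introduction

We study quasi-Newton methods for the equation
$$F(x)=0,\tag{1.1}$$
where $F:\mathbb R^n\to\mathbb R^n$ is monotone and Lipschitz continuous:
$$\langle F(x)-F(y),x-y\rangle\ge0,\qquad \|F(x)-F(y)\|\le L\|x-y\|,\qquad \forall x,y\in\mathbb R^n.\tag{1.2}$$
We assume throughout that (1.1) has a solution.

Zhou and Li [12] combined the hyperplane projection of Solodov and Svaiter [9] with the modified BFGS update of Li and Fukushima [5]. They proved convergence under (1.2), with no merit function and no symmetry assumption on the Jacobian. A limited memory version appears in [11]. The proof in [12] rests on a lemma of Byrd and Nocedal [1] that is specific to the BFGS formula.

For convex minimization with Wolfe line searches, the choice of update has been studied extensively. Byrd, Nocedal and Yuan [2] extended Powell's BFGS theorem [7] to convex Broyden updates bounded away from DFP. Powell [8] showed that DFP can correct large eigenvalues very slowly. Yuan [10] proved convergence of DFP for uniformly convex functions under additional conditions, such as summability of the steps. Recently Liu et al. [6] constructed a strongly convex function, with Hölder continuous Hessian, and Wolfe steps for which the DFP iterates accumulate on a circle. They also proved that this cannot happen in the plane if the Hessian is locally Lipschitz.

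These results do not cover the method of [12]. It has no objective function to decrease, its line search imposes no curvature condition, and its secant step differs from the step between iterates. To our knowledge, the range of Broyden updates that it admits has not been determined. We prove the following.

* For nondecreasing $\phi_k\in[0,1]$ and $n\ge2$, the method solves all problems (1.1)–(1.2) from all initial points if and only if
$$\sum_{k=0}^\infty(1-\phi_k)^4=\infty.\tag{1.3}$$
* When (1.3) fails, a counterexample is a multiple of the rotation of the plane through a right angle. Its geometry resembles that of [6]. Here, however, the map is linear, the steplengths are those prescribed by the algorithm, and failure occurs throughout a punctured neighborhood of the solution.
* If $F$ is also paramonotone, every choice of $\phi_k\in[0,1]$ gives convergence.

Section 2 states the method. Section 3 contains the two convergence theorems, and Section 4 gives the counterexample.

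## 2. Algorithm

Each iteration finds a point $z_k$ such that the hyperplane through $z_k$ with normal $F(z_k)$ separates $x_k$ from the solutions, and projects $x_k$ onto it. The following is the method of [12], with one extra term in Step 4. We write $g_k=F(x_k)$.

**Algorithm 1 (projection Broyden method)**

**Step 0.** Take $x_0\in\mathbb R^n$, $\beta,\sigma\in(0,1)$, $h>0$, $r\ge0$ and $\{\phi_k\}\subset[0,1]$. Put $B_0=I$ and $k=0$.

**Step 1.** Stop if $g_k=0$. Otherwise solve $B_kd_k=-g_k$.

**Step 2.** Let $\alpha_k$ be the largest $\alpha\in\{1,\beta,\beta^2,\dots\}$ with
$$-\langle F(x_k+\alpha d_k),d_k\rangle\ge\sigma\alpha\|F(x_k+\alpha d_k)\|\,\|d_k\|^2.\tag{2.1}$$
Put $s_k=\alpha_kd_k$ and $z_k=x_k+s_k$. Stop if $F(z_k)=0$.

**Step 3.** Put
$$x_{k+1}=x_k-\frac{\langle F(z_k),x_k-z_k\rangle}{\|F(z_k)\|^2}F(z_k).$$

**Step 4.** With $y_k=F(z_k)-g_k+h\|g_k\|^rs_k$, put
$$B_{k+1}=B_k-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}+\frac{y_ky_k^T}{y_k^Ts_k}+\phi_k(s_k^TB_ks_k)\zeta_k\zeta_k^T,\qquad \zeta_k=\frac{y_k}{y_k^Ts_k}-\frac{B_ks_k}{s_k^TB_ks_k}.$$
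Increase $k$ by one and return to Step 1.

**Remarks.**

(i) Monotonicity gives $y_k^Ts_k\ge h\|g_k\|^r\|s_k\|^2>0$. Hence every $B_k$ is symmetric positive definite, and the line search terminates. We say that the algorithm *succeeds* if it stops at a solution or $\{x_k\}$ converges to one. Otherwise it *fails*.

(ii) It is convenient to normalize the direction by its component along $-g_k$. Define
$$e_k=-\frac{g_k}{\|g_k\|},\qquad v_k=\frac{d_k}{e_k^Td_k},\qquad V_k=\|v_k\|\ge1,\qquad b_k=v_k^TB_kv_k,$$
$$\ell_k=\frac{y_k}{y_k^Tv_k},\qquad \rho_k=V_k^2\,\frac{y_k^Ts_k}{\|s_k\|^2},\qquad a_k=\sqrt{\rho_k}\,\ell_k .$$
Thus $1/V_k$ is the cosine of the angle between $d_k$ and $-g_k$. We have $e_k^Tv_k=\ell_k^Tv_k=1$, $B_kv_k=b_ke_k$ and $d_k=\|g_k\|v_k/b_k$. The update becomes
$$B_{k+1}=B_k-b_ke_ke_k^T+\rho_k\ell_k\ell_k^T+\phi_kb_k(\ell_k-e_k)(\ell_k-e_k)^T.\tag{2.2}$$

(iii) Write $\|u\|_k^2=u^TB_ku$. If $e_k^Tu=1$, then
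$$\|u\|_k^2=b_k+\|u-v_k\|_k^2,\tag{2.3}$$
$$\|u\|_{k+1}^2=\|u-v_k\|_k^2+(a_k^Tu)^2+\phi_kb_k(\ell_k^Tu-1)^2.\tag{2.4}$$
In particular, $v_k$ minimizes $\|u\|_k$ subject to $e_k^Tu=1$, and $\|v_k\|_{k+1}^2=\rho_k$. If $e_k^Tu=0$, then
$$\|u\|_{k+1}^2\ge\|u\|_k^2+(a_k^Tu)^2.\tag{2.5}$$

(iv) The BFGS determinant formula (see [1]) and $\phi_k\ge0$ give
$$\det B_{k+1}\ge(\rho_k/b_k)\det B_k.\tag{2.6}$$

## 3. Convergence property

We first derive properties of a failing run. Positive constants $c,C$ may depend on the run and change from line to line, but do not depend on iteration indices.

Put $t_k=\|x_{k+1}-x_k\|$. For any solution $\bar x$, Steps 2 and 3 give, as in [9, 12],
$$t_k=-\frac{\langle F(z_k),s_k\rangle}{\|F(z_k)\|}\ge\sigma\|s_k\|^2,\tag{3.1}$$
$$\|x_{k+1}-\bar x\|^2=\|x_k-\bar x\|^2-t_k^2-2t_k\frac{\langle F(z_k),z_k-\bar x\rangle}{\|F(z_k)\|}.\tag{3.2}$$
The last inner product is nonnegative by monotonicity.

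**Lemma 3.1.** *In a failing run, $\{x_k\}$ and $\{z_k\}$ are bounded, $\sum\|s_k\|^4<\infty$, and $\|g_k\|,\|F(z_k)\|\in[c,C]$. Moreover,*
$$cV_k^2\le\rho_k\le CV_k^2,\qquad\|\ell_k\|\le C/V_k,\qquad\|a_k\|\le C,\tag{3.3}$$
$$\|s_k\|\ge c\min\{V_k/b_k,\;1/V_k\},\tag{3.4}$$
$$\|e_{k+1}-e_k\|\le Ct_k\le C\|s_k\|/V_k.\tag{3.5}$$

**Proof.** Boundedness and summability follow from (3.1) and (3.2). If $\liminf\|g_k\|=0$, some accumulation point is a solution, and (3.2) forces convergence to it. Hence $\|g_k\|\ge c$. Since $s_k\to0$ and $F(z_k)\ne0$, also $\|F(z_k)\|\ge c$. Now $\|y_k\|\le C\|s_k\|$ and $y_k^Ts_k\ge c\|s_k\|^2$, which give (3.3).

If $\alpha_k=1$, then $\|s_k\|=\|g_k\|V_k/b_k$. Otherwise $s=s_k/\beta$ was rejected, so
$$\|g_k\|\,\|s\|/V_k-L\|s\|^2\le-\langle F(x_k+s),s\rangle\le C\|s\|^2.$$
This proves (3.4). Finally, $-\langle F(z_k),s_k\rangle\le-\langle g_k,s_k\rangle=\|g_k\|\|s_k\|/V_k$, so (3.5) follows from (3.1) and (1.2). ∎

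By (2.5), the update increases the quadratic form on $e_k^\perp$. To compare these subspaces at successive indices, put
$$P_k=I+v_k(e_{k+1}-e_k)^T.$$
In a failing run, (3.3) and (3.5) provide numbers $\eta_k\to0$ such that, for all $u$,
$$e_k^TP_ku=e_{k+1}^Tu,\qquad\|P_ku-u\|\le\eta_k\|u\|,\qquad\|P_ku-u\|_{k+1}\le\eta_k\|u\|.\tag{3.6}$$

**Lemma 3.2.** *In a failing run, $b_k\le C^{k-j}V_j^2$ for all large $j$ and all $k>j$.*

**Proof.** Let $\hat b_k=\min\{\|u\|_k^2+\|u\|^2:e_k^Tu=1\}$, so that $b_k\le\hat b_k$. Suppose $\eta_k\le1/2$. If $e_k^Tu=1$, then $P_k^{-1}u$ is feasible in the definition of $\hat b_{k+1}$, and (3.6) gives
$$\hat b_{k+1}\le6\left(\|u\|_{k+1}^2+\|u\|^2\right).$$
Taking $u=v_k$ yields $\hat b_{k+1}\le CV_k^2$.

It remains to show that $\hat b_{k+1}\le C\hat b_k$. This is now clear if $V_k^2\le\hat b_k$. Otherwise take the minimizer $u$ defining $\hat b_k$. Then $\|u\|\le V_k$, so $|\ell_k^Tu|\le C$, and each term on the right of (2.4) is at most $C\hat b_k$. ∎

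The next lemma takes the place of the Wolfe curvature condition. It bounds $s_k^TB_ks_k/\|s_k\|^2$ at every iteration of a failing run.

**Lemma 3.3.** *In a failing run, $b_k\le CV_k^2$ for all $k$.*

**Proof.** Suppose that $b_k/V_k^2\to\infty$ along an infinite set $K$. Below, $i\ge1$ is fixed, $j=k-i$, and limits are taken as $k\to\infty$ in $K$. Lemma 3.2 gives $V_k/V_j\to0$. This is impossible for $n=1$, so let $n\ge2$.

Define $u_k=v_k$ and $u_l=P_lu_{l+1}$ for $l=k-1,\dots,j$. Then $e_l^Tu_l=1$, and $\|u_l\|\le2V_k$ for large $k$. By (2.4), (3.6) and (2.3),
$$\|u_l-v_l\|_l\le\|u_l\|_{l+1}\le\|u_{l+1}\|_{l+1}+V_k\le\|u_{l+1}-v_{l+1}\|_{l+1}+\sqrt{b_{l+1}}+V_k.$$
Summing and using Lemma 3.2, we get $\|u_j-v_j\|_j=O(V_j)$. Also $\ell_j^Tu_j\to0$. Therefore $w=(v_j-u_j)/V_j$ satisfies
$$w\perp e_j,\qquad\|w\|\to1,\qquad\|w\|_j=O(1),\qquad(a_j^Tw)^2\ge c-o(1),\tag{3.7}$$
where $c$ is the constant in (3.3) and does not depend on $i$.

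Let $\lambda_1(l)\le\dots\le\lambda_{n-1}(l)$ be the eigenvalues of the form $\|\cdot\|_l^2$ restricted to $e_l^\perp$. By a diagonal argument, we may assume that $\lambda_m(k-i)$ has a limit in $[0,\infty]$ for all $m$ and all $i\ge0$. For each $i$, let $f_i$ be the number of finite limits and $S_i\ge0$ their sum.

Put $f=f_{i-1}$. Take orthonormal eigenvectors for $\lambda_1(j+1),\dots,\lambda_f(j+1)$, apply $P_j$, and orthonormalize by the Gram–Schmidt process. By (3.6), both operations change their $\|\cdot\|_{j+1}$-norms by $o(1)$. By (2.5), the resulting orthonormal vectors $\xi_1,\dots,\xi_f\in e_j^\perp$ satisfy
$$\sum_{m=1}^f\|\xi_m\|_j^2+\sum_{m=1}^f(a_j^T\xi_m)^2\le S_{i-1}+o(1).\tag{3.8}$$
The minimax principle gives $f_i\ge f_{i-1}$. Since $f_i\le n-1$, equality holds for all large $i$.

Fix such an $i$, and let $W$ be the span of the $\xi_m$. Then $\operatorname{dist}(w,W)\to0$. Otherwise, along a subsequence, (3.7) and (3.8) would bound $\|\cdot\|_j$ on the unit sphere of the $(f+1)$-dimensional space $W+\mathbb Rw\subset e_j^\perp$, giving $f_i>f$.

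Hence the second sum in (3.8) is at least $c-o(1)$. The first is at least $\lambda_1(j)+\dots+\lambda_f(j)$, which tends to $S_i$. Thus $S_i\le S_{i-1}-c$ for all large $i$, contradicting $S_i\ge0$. ∎

By Lemma 3.3 and (3.4), a failing run has $\|s_k\|\ge c/V_k$. Therefore
$$\sum_kV_k^{-4}<\infty.\tag{3.9}$$
Put $T_k=\operatorname{tr}B_k$. Since $\|\ell_k-e_k\|^2\le1+C/V_k$ and $b_k/V_k\le C\sqrt{b_k}$, taking traces in (2.2) gives
$$T_{k+1}\le T_k-(1-\phi_k)b_k+C\left(1+\sqrt{b_k}\right).\tag{3.10}$$
We can now apply the trace and determinant technique of [7, 2].

**Theorem 3.4.** *Suppose that (1.2) holds and (1.1) has a solution. Let $\phi_k\in[0,1]$ and $\delta_k=\min_{j\le k}(1-\phi_j)$. If $\sum\delta_k^4=\infty$, then Algorithm 1 succeeds from every initial point.*

**Proof.** Suppose that it fails. Fix $N\ge1$ and write $\delta=\delta_N\in(0,1]$. The last term of (3.10) is at most $\delta b_k/2+C/\delta$. Summing over $k<N$ gives
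$$T_N\le CN/\delta,\qquad\sum_{k<N}b_k\le CN/\delta^2.$$
By (3.3), (2.6) and the arithmetic-geometric mean inequality,
$$\prod_{k<N}(cV_k^2)\le\det B_N\prod_{k<N}b_k\le(CN/\delta)^n(C/\delta^2)^N.$$
Consequently,
$$\Big(\prod_{k<N}V_k^{-4}\Big)^{1/N}\ge c\,\delta_N^4\qquad\text{whenever }\delta_N\ge1/N.$$
Carleman's inequality [3] states that $\sum_{N\ge1}(c_0\cdots c_{N-1})^{1/N}\le\mathrm e\sum_{k\ge0}c_k$ for nonnegative $c_k$. With (3.9), it shows that $\delta_N^4$ is summable over the indices with $\delta_N\ge1/N$. It is also summable over the remaining indices. This contradicts the hypothesis. ∎

Recall that a monotone map is *paramonotone* if $\langle F(x)-F(y),x-y\rangle=0$ implies $F(x)=F(y)$. Strictly monotone maps and gradients of convex functions have this property [4]. To treat them, we count the iterations at which $V_k$ is large.

**Lemma 3.5.** *For a failing run there are constants $V_*$ and $C$ with the following property. Let $I$ be a finite interval of indices on which $T_k\le T$, and put $\tau=\sum_{k\in I}\|e_{k+1}-e_k\|$. Then, for every $V\ge V_*$,*
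$$\#\{k\in I:V_k\ge V\}\le C(1+\tau V)(1+T/V^2).$$

**Proof.** For $k\in I$ with $V_k\ge V$, let $w_k=(v_k-e_k)/V_k$. If $V_*$ is large, then (2.3) and (3.3) give
$$w_k\perp e_k,\qquad\|w_k\|\le1,\qquad\|w_k\|_k\le\sqrt T/V,\qquad a_k^Tw_k\ge3c_0,$$
with a constant $c_0>0$. Enlarge $V_*$ so that $\|a_l\|/V_*\le c_0$ for all $l$.

Split $I$ into at most $1+\tau V$ consecutive blocks, within each of which the total variation of $e_k$ is at most $1/V$. Also partition the bounded set $\{a_l:l\ge0\}$ into finitely many classes of diameter at most $c_0$. It suffices to bound the number $M$ of counted indices that lie in one block and whose vectors $a_l$ lie in one class.

Let $j$ and $k$ be the first and last of these indices. Put $u_k=w_k$. For $l=k-1,\dots,j$, let $u_l$ be the orthogonal projection of $u_{l+1}$ onto $e_l^\perp$. Then $\|u_l-u_{l+1}\|\le\|e_{l+1}-e_l\|$, so $\|u_l-w_k\|\le1/V$. It follows that $a_l^Tu_l\ge c_0$ at each of the $M$ indices. By (2.5),
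$$\left(\|u_l\|_l^2+(a_l^Tu_l)^2\right)^{1/2}\le\|u_l\|_{l+1}\le\|u_{l+1}\|_{l+1}+\sqrt T\,\|e_{l+1}-e_l\|.$$
Induction on $l$, using the triangle inequality in $\mathbb R^2$, yields
$$c_0\sqrt{M-1}\le\Big(\sum_{l=j}^{k-1}(a_l^Tu_l)^2\Big)^{1/2}\le\|w_k\|_k+\sqrt T/V\le2\sqrt T/V.$$
This proves the lemma. ∎

**Theorem 3.6.** *Suppose that (1.2) holds, $F$ is paramonotone and (1.1) has a solution. Then Algorithm 1 succeeds from every initial point, for every sequence $\{\phi_k\}\subset[0,1]$.*

**Proof.** Suppose that it fails. The closure of $\{z_k\}$ is compact and contains no solution. By paramonotonicity, $\langle F(z_k),z_k-\bar x\rangle\ge c$. Hence (3.2) and (3.5) give
$$\sum_k\|e_{k+1}-e_k\|\le C\sum_kt_k<\infty.\tag{3.11}$$
By (3.9), $V_k\to\infty$. Lemma 3.5 with $V=V_*$ then shows that $\{T_k\}$ is unbounded.

Let $k_i$ be the first index with $T_k\ge2^i$, and let $I_i=\{k:k_i\le k<k_{i+1}\}$. Put $T=2^{i+1}$ and $\tau_i=\sum_{k\in I_i}\|e_{k+1}-e_k\|$. By (2.3), $b_k\le\|e_k\|_k^2\le T_k$. Thus (3.10) gives $T_{k_i}\le\frac32\,2^i$ for large $i$. Together with Lemma 3.3, it also gives
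$$T/4\le T_{k_{i+1}}-T_{k_i}\le C\sum_{k\in I_i}\min\{V_k,\sqrt T\}.$$

Let $U_i=\min\{\sqrt T,\inf_{k\ge k_i}V_k\}$, which tends to infinity. Group the terms of the last sum into ranges $[V,2V)$, where $V=2^mU_i\le\sqrt T$ and $m\ge0$. There are at most $i+1$ ranges, so Lemma 3.5 gives
$$T/4\le C\sum_VV(1+\tau_iV)\frac T{V^2}\le CT\left(\frac1{U_i}+i\tau_i\right).$$
Thus $\tau_i\ge c/i$ for all large $i$, contradicting (3.11). ∎

## 4. Nonconvergence results

We now show that the condition in Theorem 3.4 is sharp.

**Problem 1.** Let $n=2$ and
$$F(x)=\lambda Jx,\qquad J=\begin{pmatrix}0&-1\\1&0\end{pmatrix}.$$
The scale $\lambda$ and the initial point are to satisfy
$$\lambda\ge1,\qquad0<\|x_0\|\le\frac{\beta^2}{2\sigma},\qquad h(\lambda\|x_0\|)^r\le\frac\lambda3.\tag{4.1}$$

This map satisfies (1.2), and its only zero is the origin. For any parameters of Algorithm 1, condition (4.1) holds when $\lambda\ge\max\{1,3h,2\sigma/\beta^2\}$ and $0<\|x_0\|\le1/\lambda$. The experiments in [12] use $\beta=0.6$, $\sigma=10^{-5}$, $r=0$ and $h=10^{-4}$. For these values, (4.1) holds with $\lambda=1$ and $0<\|x_0\|\le18000$.

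We first reduce the algorithm to scalar recurrences. As in [6], the calculation uses a frame that turns with the iterates. Put
$$A_k=B_k/\lambda,\qquad\mu_k=h\|g_k\|^r/\lambda,\qquad\kappa_k=\mu_{k+1}/\mu_k.$$
By (3.2), $\|x_k\|$ is nonincreasing, so $\mu_k\le1/3$ and $\kappa_k\le1$. The matrices $A_k$ obey Step 4 with $y_k$ replaced by $(J+\mu_kI)s_k$. In this section $b_k$ and $\rho_k$ refer to this rescaled update.

Use coordinates $(\xi,\eta)$ in the orthonormal frame $(x_k/\|x_k\|,e_k)$, which we call frame $k$. In this frame $J(\xi,\eta)=(\eta,-\xi)$. Write
$$v_k=(p_k,1),\qquad\bar\gamma_k=\frac{1+p_k^2}{b_k},\qquad\gamma_k=\alpha_k\bar\gamma_k,\qquad q_k=p_k+\gamma_k.$$
Suppose for now that $x_k\ne0$ and $p_k\ge0$. Let $\theta_k=\operatorname{arccot}p_k\in(0,\pi/2]$ be the angle from $x_k$ to $d_k$.

*The projection.* With $a=\alpha_k/b_k$, we have $z_k=\|x_k\|(1+ap_k,a)\ne0$. Step 3 projects $x_k$ onto the line $\mathbb Rz_k$. The iterate therefore turns toward $e_k$ through an angle $\omega_k\in(0,\theta_k)$, where
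$$\|x_{k+1}\|=\|x_k\|\cos\omega_k,\qquad\cot(\theta_k-\omega_k)=q_k,\qquad\tan\omega_k=\frac{\gamma_k\sin^2\theta_k}{1+\gamma_k\sin\theta_k\cos\theta_k}.\tag{4.2}$$
In particular, $x_{k+1}\neq0$ and $\kappa_k=\cos^r\omega_k$.

*The line search.* Since $J$ is skew, (2.1) reads $\sigma\alpha\bar\gamma_k\|x_k+\alpha d_k\|\le1$. Moreover,
$$\|x_k\|\le\|x_k+\alpha d_k\|\le\|x_k\|(1+\alpha\bar\gamma_k\sin\theta_k).$$
Hence
$$\sigma\|x_k\|\gamma_k\le1,\qquad\text{and}\qquad\sigma\|x_k\|\gamma_k(1+\gamma_k\sin\theta_k)>\beta^2\ \text{ if }\alpha_k<1.\tag{4.3}$$
By (4.1), $\alpha_k<1$ implies $\gamma_k>1$.

*The update.* We use an elementary fact. If $A$ is symmetric, $v=(p,1)$, $Av=\rho\ell$, $\rho>0$ and $\ell^Tv=1$, then for $u=(\xi,\eta)$,
$$u^TAu=\rho(\ell^Tu)^2+\frac{\det A}\rho(\xi-p\eta)^2.\tag{4.4}$$
Indeed, $A-\rho\ell\ell^T$ annihilates $v$, and the last coefficient is found by taking determinants. Define
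$$D_k=\det A_{k+1},\quad w_k=1+\mu_kq_k,\quad Z_k=D_k+w_k^2,\quad N_k=(D_k+w_k)^2+\mu_k^2w_k^2,\quad Y_k=\frac{N_k}{D_kZ_k}.$$
Below, an omitted index is $k$.

In frame $k+1$, the step $s_k$ is parallel to $(q,1)$, which $A_{k+1}$ maps to $(w,\mu-q)$. By (4.4), the quadratic form of $A_{k+1}$ in this frame is
$$\frac{(w\xi+(\mu-q)\eta)^2+D(\xi-q\eta)^2}{\mu(1+q^2)}.$$
By (2.3), its minimizer on $\eta=1$ is $v_{k+1}$ and its minimum is $b_{k+1}$. This gives $b_{k+1}=\mu(1+q^2)D/Z$ and
$$p_{k+1}=\frac{q(D+w)-\mu w}Z,\qquad1+\mu p_{k+1}=\frac{w(D+2w-1-\mu^2)}Z.\tag{4.5}$$
Since $Z=D+w+\mu qw$, we obtain $1+p_{k+1}^2=(1+q^2)N/Z^2$ and
$$\mu_{k+1}\bar\gamma_{k+1}=\kappa Y,\qquad\theta_{k+1}=\theta_k-\omega_k+\psi_k,\qquad\psi_k:=\arctan\frac{\mu w}{D+w}.\tag{4.6}$$

In frame $k$ we have $\rho_k=\mu(1+p^2)$ and $(\ell_k-e_k)^Tu=(1+\mu p)(\xi-p\eta)/\rho_k$. Applying (4.4) to $A_k$ and $A_{k+1}$ in (2.2), we find
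$$\det A_{k+1}=\mu\bar\gamma\det A_k+\phi_k\frac{(1+\mu p)^2}{\mu\bar\gamma}.$$
At the next index this reads
$$D_{k+1}=\kappa YD+\phi_{k+1}\frac{(1+\mu_{k+1}p_{k+1})^2}{\kappa Y}.\tag{4.7}$$

**Lemma 4.1.** *On Problem 1 the algorithm never stops. For all $k\ge0$, we have $p_k\ge0$, $q_k\ge1$ and $p_{k+1}\ge1/2$.*

**Proof.** Initially $p_0=0$ and $\bar\gamma_0=\lambda\ge1$, so $q_0=\gamma_0\ge1$ whether or not $\alpha_0=1$. Suppose that $x_k\ne0$, $p_k\ge0$ and $q_k\ge1$. Then $z_k,x_{k+1}\ne0$, and (4.5) gives
$$p_{k+1}\ge\frac{(q-\mu)(D+w)}Z\ge\frac{q-\mu}{1+\mu q}\ge\frac12.$$

If $\alpha_{k+1}<1$, then $\gamma_{k+1}>1$. If $\alpha_{k+1}=1$ and $w\le2$, then $N\ge DZ$, so $\gamma_{k+1}=Y/\mu\ge3$. If $w>2$, then $q>1/\mu$ and $p_{k+1}\ge(1/\mu-\mu)/2>1$. In every case $q_{k+1}\ge1$. ∎

**Lemma 4.2.** *Suppose that $1-\phi_k\le\varepsilon_k$, where $\{\varepsilon_k\}$ is positive and nonincreasing and $\sum\varepsilon_k^4<\infty$. On Problem 1, put $E_k=D_k/\mu_k$. Then $E_k\to\infty$ and $\sum\psi_k^2<\infty$. For all large $k$,*
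$$w_k^2\le96D_k,\qquad\frac1{97}\le Y_k\le3,\qquad E_{k+1}\le\kappa_k^{-2}E_k\left(1+\frac{5w_k}{D_k}\right).\tag{4.8}$$

**Proof.** We consider only large $k$, so that $\varepsilon_k\le1/2$. By (4.7) and the arithmetic-geometric mean inequality, $D_{k+1}\ge\sqrt{2D_k}$. Hence eventually $D\ge1$. The Cauchy–Schwarz inequality gives $(D+w)^2\le(D+1)Z$, so $Y\le1+2/D\le3$. By (4.6),
$$w_{k+1}\le(1+\mu_{k+1}p_{k+1})+3\le4(1+\mu_{k+1}p_{k+1}).$$
Now (4.7) yields $D_{k+1}\ge w_{k+1}^2/96$, and thus eventually $Y\ge D/Z\ge1/97$. With $\chi=w^2/Z\in(0,1)$, the same display and (4.5) also give
$$w_{k+1}\le(1-\chi)w+5.\tag{4.9}$$

Put $M=D+2w-1-\mu^2$ and
$$D^+=YD+\phi_{k+1}\frac{(1+\mu p_{k+1})^2}Y=\frac NZ+\phi_{k+1}\frac{Dw^2}Z\,\frac{M^2}N.$$
By (4.7), $\kappa D^+\le D_{k+1}\le D^+/\kappa$. Since $w-1\ge\mu\ge3\mu^2$,
$$M^2-N=(w-1-\mu^2)(M+D+w)-\mu^2w^2\ge\tfrac43(w-1)w-\mu^2w^2\ge0.$$
Also $M^2/N\le(1+w/(D+w))^2\le1+3w/(D+w)$. These two bounds imply
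$$D+\frac{2Dw+w^2-\varepsilon_kDw^2}Z\le D^+\le D+5w.$$
The upper bound completes (4.8). Since $E_{k+1}\ge D^+/\mu$, the lower bound gives
$$E_{k+1}\ge(1-\chi/2)E_k,\qquad\text{and}\qquad E_{k+1}\ge E_k+1\ \text{ if }\varepsilon_kw_k\le1.\tag{4.10}$$

We claim that $w_k^3/E_k$ is bounded. If $\chi w\ge10$, then (4.9) gives $w_{k+1}\le(1-\chi/2)w$, so the ratio does not increase. If $\chi w<10$, then $w^3<10Z\le970E_k$. In this case $w_{k+1}\le6w$ and $E_{k+1}\ge E_k/2$, so the next ratio is below an absolute constant. Thus $w_k^3\le C_1E_k$ for some $C_1$.

If $E_k\le\varepsilon_k^{-3}/C_1$, the second part of (4.10) applies. Otherwise $E_{k+1}\ge\varepsilon_k^{-3}/(2C_1)$. Therefore
$$E_{k+1}\ge\min\left\{E_k+1,\ \varepsilon_k^{-3}/(2C_1)\right\}.$$
Iterating from the index $m=\lfloor k/2\rfloor$ gives $E_k\ge\min\{k/2,\ \varepsilon_m^{-3}/(2C_1)\}\to\infty$. Finally,
$$\psi_k\le w_k/E_k\le CE_k^{-2/3}\le C\left(k^{-2/3}+\varepsilon_{\lfloor k/2\rfloor}^2\right),$$
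and the right side is square summable. ∎

**Theorem 4.3.** *Let $\phi_k\in[0,1]$ satisfy $1-\phi_k\le\varepsilon_k$, where $\{\varepsilon_k\}$ is positive and nonincreasing and $\sum\varepsilon_k^4<\infty$. Then, for every $\lambda$ and $x_0$ satisfying (4.1), Algorithm 1 fails on Problem 1. More precisely, $\|x_k\|$ decreases to some $R>0$, and the accumulation points of $\{x_k\}$ form the whole circle $\|x\|=R$.*

**Proof.** Define
$$\Gamma_k=\min\Big\{\frac1{\mu_k},\frac1{\sigma\|x_k\|}\Big\}\ge1,\qquad\Omega_k(\theta)=\min\{\theta,\Gamma_k\theta^2\},\qquad G_k(\theta)=\int_0^\theta\Omega_k(t)\,dt.$$
Lemma 4.1 gives $\cos\omega_k\ge1/\sqrt5$ for $k\ge1$, so $\kappa_k\ge c$. By (4.6) and (4.8), $c\le\mu_k\bar\gamma_k\le3$ for large $k$. Together with (4.3), this shows that
$$\gamma_k\le3\Gamma_k,\qquad\gamma_k(1+\gamma_k\theta_k)\ge c\Gamma_k.$$

If $\gamma_k\theta_k\le1$, then (4.2) gives $\tan\omega_k\ge c\Gamma_k\theta_k^2$. If $\gamma_k\theta_k>1$, it gives $\tan\omega_k\ge c\theta_k$. Also $\omega_k\le\min\{\theta_k,\gamma_k\theta_k^2\}$. Hence there is $c_1\in(0,1/2]$ such that, for large $k$,
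$$c_1\Omega_k(\theta_k)\le\omega_k\le3\Omega_k(\theta_k).\tag{4.11}$$
In particular, $\theta_{k+1}\le\theta_k-c_1\min\{\theta_k,\theta_k^2\}+\psi_k$. Since $\psi_k\to0$, it follows that $\theta_k\to0$, and so $\omega_k\to0$.

The function $\Omega_k$ is nonnegative and $2$-Lipschitz on $[0,\infty)$. Writing $\Omega=\Omega_k(\theta_k)$, we obtain from (4.6) and (4.11) that
$$\begin{aligned}G_k(\theta_{k+1})&\le G_k(\theta_k)+\Omega(\psi_k-c_1\Omega)+(\psi_k-c_1\Omega)^2\\&\le G_k(\theta_k)-c\,\omega_k^2+C\psi_k^2.\end{aligned}$$
By (4.2), $\Gamma_{k+1}/\Gamma_k\le(\cos\omega_k)^{-\max\{1,r\}}\le1+C\omega_k^2$. Consequently
$$G_{k+1}(\theta_{k+1})-G_k(\theta_{k+1})\le C\omega_k^2\theta_{k+1}^2=o(\omega_k^2).$$
For large $k$ we thus have
$$G_{k+1}(\theta_{k+1})\le G_k(\theta_k)-c\,\omega_k^2+C\psi_k^2.$$
Lemma 4.2 now implies $\sum\omega_k^2<\infty$. By (4.2),
$$\|x_k\|\downarrow R=\|x_0\|\prod_{k\ge0}\cos\omega_k>0.$$

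It follows that $\mu_k$ has a positive limit, so $\prod\kappa_k>0$. Since $E_k\to\infty$, the last inequality in (4.8) forces $\sum w_k/D_k=\infty$. For large $k$ we have $w_k\le w_k^2\le96D_k$, so $\psi_k\ge c\,w_k/D_k$. Hence $\sum\psi_k=\infty$, and (4.6) gives $\sum\omega_k=\infty$ because $\theta_k$ is bounded.

The iterates always turn in the same direction, through angles that tend to zero and have an infinite sum. Every point of the circle of radius $R$ is therefore an accumulation point. ∎

**Corollary 4.4.** *Fix $n\ge2$, any admissible $\beta,\sigma,h,r$, and a nondecreasing sequence $\{\phi_k\}\subset[0,1]$. The following are equivalent.*

1. *Algorithm 1 succeeds from every initial point on every solvable Lipschitz monotone equation in $\mathbb R^n$.*
2. *For every nonsingular monotone linear system in $\mathbb R^n$, it succeeds from all initial points in some neighborhood of the solution.*
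3. $\sum_k(1-\phi_k)^4=\infty$.

**Proof.** Theorem 3.4 shows that 3 implies 1, and 1 plainly implies 2. If 3 fails, Theorem 4.3 applies with $\varepsilon_k=1-\phi_k+1/(k+1)$. For large $\lambda$, it gives failure from points arbitrarily near the solution. For $n>2$, use $F(x',x'')=(\lambda Jx',x'')$ and $x_0''=0$. The iterates then stay in the first coordinate plane and coincide with those for Problem 1. ∎

## 5. Final remark

The theorem of [12] extends to every fixed convex Broyden update other than DFP. For $\phi_k=1-(k+1)^{-p}$ with $p\ge0$, it holds in dimension $n\ge2$ exactly when $p\le1/4$.

Zhou and Li pointed out that their theorem needs no symmetry of the Jacobian. This feature does not carry over to DFP. By Theorem 3.6, the projection DFP method solves every solvable equation given by the Lipschitz gradient of a convex function. It also solves $(\lambda J+\epsilon I)x=0$ for every $\epsilon>0$. By Theorem 4.3, it is not even locally convergent at $\epsilon=0$ when $\lambda$ is large enough.

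We have not characterized arbitrary nonmonotone sequences $\{\phi_k\}$. For these, Theorems 3.4 and 4.3 give separate sufficient conditions for convergence and for failure.
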